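# How Many Samples Does Model Predictive Path Integral Control Need to Stabilize a Linear Plant?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the number of samples that model predictive path integral (MPPI) control needs for closed-loop stability grows with the horizon $T$. We consider linear quadratic problems with the Riccati terminal weight, the shift warm start, and one update per time step with a fixed Gaussian covariance and temperature. The state and the plan must obey a practical stability bound whose constants do not depend on $T$. Let $a_1\ge\dots\ge a_r\ge1$, with $a_1>1$, be the moduli of the poles on or outside the unit circle. We prove that the least number of samples, minimized over all covariances and temperatures, is polynomial in $T$ if these moduli are equal and exponential otherwise. If $a_1>a_2$, it equals $(a_1a_2/a_r^2)^T$ up to a polynomial factor. For plants without poles on the unit circle, isotropic exploration needs $\prod_i(a_i/a_r)^T$ samples and the covariance of CoVO-MPC needs $a_1^T\prod_i(a_i/a_r)^{T/2}$, again up to polynomial factors. The barrier comes from using a single update: a fixed number of consecutive rank-one updates per time step needs only polynomially many samples.

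## 1. Introduction

Can a well-chosen covariance make sampling-based control of an unstable plant cheap? MPPI (Williams et al., 2018) perturbs a stored control sequence with Gaussian noise, weights the perturbed sequences by their costs, and shifts the weighted average to start the next time step. Its main computational expense is the number of samples, and shaping the covariance is a common way to reduce that number.

Ito, Honda, and Wasa (2026) showed that the covariance also sets the feedback gain of the closed loop. With infinitely many samples and a fixed covariance shape, an exponentially unstable plant requires a scale above a threshold, and raising the scale lowers a bound on the effective sample size. They described this conflict as structural. Their analysis leaves three questions. Does a small effective sample size prevent stabilization, or does it only make each update inaccurate? Can another covariance shape avoid the conflict? Why is the conflict mild in their examples with one unstable pole and severe in those with two?

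We answer these questions for the finite-sample algorithm on linear quadratic (LQ) problems with long horizons. The decisive quantity is the disparity between the unstable poles. To correct a fast mode, the samples must vary in its direction, and this variation dominates their costs. A slower mode then influences the weights only when several samples nearly cancel the fast one. More exploration along the slow mode makes it visible, but also injects noise that must be averaged out. Both remedies take exponentially many samples.

The first contribution is a lower bound that holds for every covariance and every temperature, under the stability requirement of Definition 1. If the poles on or outside the unit circle have at least two different moduli, MPPI with one update per time step needs exponentially many samples in the horizon. The proof compares the sensitivity of the sampled update with its noise, and it remains valid when a single sample carries all the weight.

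The second contribution is a set of matching designs. When the largest modulus belongs to a single pole, we obtain the optimal exponential rate over all covariances. It depends only on the two largest moduli and the smallest. When the largest modulus is repeated and a smaller one exists, our bounds on the exponent differ by a factor of at most two. For plants without poles on the unit circle, we also obtain the exact rates of isotropic MPPI and of CoVO-MPC (Yi et al., 2024).

The third contribution locates the cause. For every plant in our setting, polynomially many samples suffice if each time step performs a fixed number of updates, each with its own rank-one covariance and temperature.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|U\|_M:=(U^\top MU)^{1/2}$, and $G^+$ for the pseudoinverse. The symbol $A^T$ is a power, and $A^\top$ is a transpose. Constants $C$ may change from line to line. They depend only on the plant, the cost weights, and the specification of Definition 1. We write $X\lesssim Y$ if $X\le T^CY$ for all large $T$, and $X\approx Y$ if also $Y\lesssim X$. An event holds *with high probability* if its probability tends to one as $T\to\infty$. All these statements are uniform in the covariance and the temperature.

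## 2. Related Work

The closest work is that of Ito et al. (2026), whose model we use. They analyze the infinite-sample loop and measure efficiency by the effective sample size. Their Stabilizing Subspace MPPI (SS-MPPI) avoids the conflict by computing part of the plan analytically. Yan (2026) instead redesigns the warm start and bounds the finite-sample exit probability. Yoon and Kim (2026) and Lei et al. (2026) give sample sizes that suffice for practical stability or recurrence. None of these works shows that a given number of samples is necessary.

Other results concern a single optimization. Yoon et al. (2022) bound the Monte Carlo error, and their bound deteriorates rapidly with the horizon for unstable plants. Pan et al. (2026) show that isotropic sampling needs exponentially many draws to find one low-cost rollout of an unstable plant. Beaudin et al. (2026) prove exponential bounds for finding a near-optimal sequence with time-factorized sampling. Agapiou et al. (2017) and Chatterjee and Diaconis (2018) characterize the cost of accurate importance sampling. These results do not decide stability, because later updates can repair a poor plan. In fact, we show that polynomially many samples stabilize a scalar unstable plant.

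Our question also resembles the data-rate theorem (Nair and Evans, 2004), which limits stabilization over a channel through the product of the unstable poles. Here the limit involves their ratios. Our upper bounds use a standard concentration argument for self-normalized importance sampling. They also use the idea, due to Rawlings and Muske (1993), of cancelling the unstable modes with finitely many inputs.

## 3. Preliminary

The plant is $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. A plan $U=(u_0,\dots,u_{T-1})\in\mathbb R^d$, $d:=mT$, applied from $x_0=x$ has the cost

$$J(x,U)=\sum_{\tau=0}^{T-1}\big(x_\tau^\top Qx_\tau+u_\tau^\top Ru_\tau\big)+x_T^\top Px_T .$$

We assume that $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable, $(A,Q)$ is detectable, and $P$ is the stabilizing solution of the discrete algebraic Riccati equation. Let $K_{\rm lq}$ be the optimal gain and $A_{\rm cl}:=A-BK_{\rm lq}$. Completing the square gives (see Ito et al., 2026, Appendix A.1)

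$$J(x,U)=\|U+Fx\|_M^2+x^\top Px, \tag{1}$$

where the curvature satisfies $M\succeq I_T\otimes R$ and block $\tau$ of $Fx$ is $K_{\rm lq}A_{\rm cl}^\tau x$. In particular, $\|F\|\le C$.

Let $a_1\ge\dots\ge a_r\ge1$ be the moduli of the eigenvalues of $A$ on or outside the unit circle, counted with algebraic multiplicity. We assume $a_1>1$. If $a_1>a_r$, we let $b$ be the largest $a_i$ that is smaller than $a_1$.

**MPPI.** A *design* consists of a covariance $\Sigma\succeq0$, a temperature $\lambda>0$, and a number of samples $K$. It may depend on the problem and on $T$, but not on the time or the initial state. Starting from the memory $\mu_0=0$, MPPI draws fresh independent perturbations $\delta^{(k)}\sim\mathcal N(0,\Sigma)$ at each time $t$ and computes

$$w_k=\frac{e^{-J(x_t,\mu_t+\delta^{(k)})/\lambda}}{\sum_je^{-J(x_t,\mu_t+\delta^{(j)})/\lambda}},\qquad \delta_t=\sum_{k=1}^Kw_k\delta^{(k)},\qquad U_t=\mu_t+\delta_t . \tag{2}$$

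It applies the first block $u_t=E_0U_t$ and sets $\mu_{t+1}=SU_t$, where $S$ drops the first block and appends a zero block.

**Stability requirement.** Sampling noise never vanishes, so we allow a residual error and a small failure probability.

**Definition 1.** A design *meets the specification* $(c,\beta,\eta,L)$ if, for every $x_0$ with $\|x_0\|\le1$, with probability at least $0.95$,

$$\|x_t\|+\|U_t\|\le c\beta^t\|x_0\|+\eta,\qquad t=0,\dots,L. \tag{3}$$

The specification is *admissible* if $c\ge c_0$, $\beta\in[\beta_0,1]$, $\eta>0$, and $c\beta^L+\eta\le\eta_0a_r^L$.

The constants $c_0\ge1$, $\beta_0\in(0,1)$, and $\eta_0>0$ depend only on $(A,B,Q,R)$ and are fixed in Appendix A. The conditions on $c$ and $\beta$ make the specification attainable. The last condition ensures that it cannot be met by ignoring a mode. For $\beta<1$ and small $\eta$, this condition holds for all large $L$. If $a_r>1$, it also holds for $\beta=1$ and all large $L$, and (3) then asks only for boundedness.

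## 4. Sample Complexity of MPPI for LQ Problems

Let $K^\star$ be the least $K$ for which some $\Sigma$ and $\lambda$ meet the specification. Define $K_{\rm iso}$ and $K_{\rm covo}$ in the same way, with the covariance restricted to $\sigma^2I$ and to the CoVO-MPC shape $\sigma^2M^{-1/2}$, respectively. The scale $\sigma$ and the temperature remain free.

**Theorem 2.** *In the setting of Section 3, fix an admissible specification and let $T\to\infty$.*

*(a) If $a_1=a_r$, then $K^\star\lesssim1$. If $a_1>a_r$, then*

$$\Big(\frac{a_1b}{a_r^2}\Big)^T\lesssim K^\star\lesssim\Big(\frac{a_1a_2}{a_r^2}\Big)^T .$$

*In particular, $K^\star\approx(a_1a_2/a_r^2)^T$ whenever $a_1>a_2$.*

*(b) $K_{\rm iso}\gtrsim\prod_{i=1}^r(a_i/a_r)^T$. If $a_r>1$, then $K_{\rm iso}\approx\prod_{i=1}^r(a_i/a_r)^T$.*

*(c) If $a_r>1$, then $K_{\rm covo}\approx a_1^T\prod_{i=1}^r(a_i/a_r)^{T/2}$.*

Thus a covariance that avoids exponential growth exists if and only if all the $a_i$ coincide. The rates do not depend on $B$, $Q$, or $R$, and they increase when the slowest mode becomes *less* unstable. If $a_1>a_2$, $a_r>1$, and $r\le3$, no covariance improves the rate of isotropic exploration.

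The lower bounds follow from three necessary conditions, which we now state. A design with $\Sigma=0$ fails an admissible specification, so assume $\Sigma\ne0$. Choose $D\in\mathbb R^{d\times d}$ with

$$DD^\top=\Sigma,\qquad D^\top MD=\Lambda^2,\qquad \Lambda=\operatorname{diag}(s_1,\dots,s_d),\quad s_1\ge\dots\ge s_d\ge0 .$$

The $s_i$ are the standard deviations of the exploration in the norm of the cost. Define $\rho_K>0$ and the *resolution* $\rho$ by

$$p(h):=\prod_{i=1}^d\min\{1,2h/s_i\},\qquad Kp(\rho_K)=\frac1T,\qquad \rho:=\max\{\rho_K,\sqrt\lambda\}, \tag{4}$$

where a factor with $s_i=0$ equals one. Samples are unlikely to come within $\rho_K$ of the optimal plan, and the weights barely distinguish samples within $\sqrt\lambda$ of it. For a matrix $\Phi$ with $d$ columns, define the *spread*

$$\omega(\Phi):=\big\|\Phi D(I+\Lambda^2/\rho^2)^{-1/2}\big\|,\qquad \omega:=\omega(I).$$

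For each modulus $a$ among the $a_i$, Appendix A.1 defines a matrix $G_a$ that measures the effect of a plan on the modes of modulus $a$. It satisfies

$$\|G_a\|\le C,\qquad \|G_aU\|\lesssim a^{-T}\|U\|_M . \tag{5}$$

**Proposition 3.** *If a design with $K\le a_1^{(r+2)T}$ meets an admissible specification, then the following hold.*

*(a) Authority: $s_1\gtrsim a_1^T$. If $a_1>a_r$ and $b>1$, then also $s_2\gtrsim b^T$.*

*(b) Sensing: $\rho\lesssim a_r^T\big(1+\omega(G_{a_r})\big)$.*

*(c) Noise: $1+\omega^2\lesssim K\prod_{i\le j}(\rho/s_i)$ for every $j\le r$ with $s_j>0$.*

*Proof sketch.* Correcting a mode of modulus $a$ takes an update of size about $a^T$ in $\|\cdot\|_M$, which leads to (a). A unit perturbation of the slowest mode moves the cost center by about $a_r^T$, and the update responds with a gain of at most about $\omega(G_{a_r})/\rho$. This gives (b). The right side of (c) bounds the number of samples that carry weight, and these samples must average out a spread of $\omega$. The full proof is in Appendices A.2–A.5.

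*Proof of the lower bounds in Theorem 2.* We may assume $K\le a_1^{(r+2)T}$, since this number exceeds every claimed bound.

(a) Since $\omega(G_{a_r})\le C\omega$, sensing and noise give

$$\rho^2\lesssim a_r^{2T}K\prod_{i\le j}(\rho/s_i).$$

If $b>1$, take $j=2$. The resolution cancels, and $K\gtrsim s_1s_2/a_r^{2T}\gtrsim(a_1b/a_r^2)^T$. If $b=1$, then $a_r=1$, and $j=1$ gives $K\gtrsim s_1\rho$. Noise alone gives $K\gtrsim s_1/\rho$. Hence $K\gtrsim s_1\gtrsim a_1^T$.

(b) By Lemma 6(c) below, the eigenvalues $\nu_1\ge\dots\ge\nu_d$ of $M$ satisfy $\nu_i\approx a_i^{2T}$ for $i\le r$ and $\nu_i\approx1$ otherwise. For $\Sigma=\sigma^2I$ we therefore have $s_i\approx\sigma a_i^T$ for $i\le r$, and $\omega\le\sigma$. Authority gives $\sigma\gtrsim1$, so sensing gives $\rho\lesssim\sigma a_r^T$. Noise with $j=r$ proves the bound.

(c) Now $s_i=\sigma\nu_i^{1/4}$, so authority gives $\sigma\gtrsim a_1^{T/2}$. By (5),

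$$\omega(G_{a_r})^2\le\sigma^2\|G_{a_r}M^{-1/2}G_{a_r}^\top\|\lesssim\sigma^2a_r^{-T}.$$

Sensing thus gives $\rho\lesssim\sigma a_r^{T/2}$. Moreover $\rho\ge s_d/(2T)\approx\sigma$, because otherwise (4) forces $K\ge T^{d-1}$. It follows that $\omega^2=\|(\Sigma^{-1}+M/\rho^2)^{-1}\|\gtrsim\sigma^2\gtrsim a_1^T$. Noise with $j=r$ proves the bound. ∎

## 5. Covariances That Attain the Bounds

### 5.1 One update per time step

Let $\mathcal H$ be either $\mathbb R^d$ or the span $\mathcal H_{k_b}$ of the first $k_b$ input blocks. The integer $k_b\ge n$ is independent of $T$ and is chosen in Appendix A.7. Let $f_i$ be orthonormal eigenvectors of the quadratic form $M$ restricted to $\mathcal H$, with eigenvalues $\nu_1\ge\nu_2\ge\cdots$. We use

$$\Sigma=\sum_i\sigma_i^2f_if_i^\top,\qquad \lambda=T^{-2}\min_{i\le r}\sigma_i^2\nu_i, \tag{6}$$

with the variances in Table 1. The leveled design raises the variances of the slow modes until their effect on the cost equals that of the second fastest mode.

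**Table 1.** Designs and their sample sizes up to polynomial factors.

| Design | Plant | $\mathcal H$ | $\sigma_i^2$ | $K_T$ |
|---|---|---|---|---|
| isotropic | $a_r>1$ | $\mathbb R^d$ | $1$ | $\prod_i(a_i/a_r)^T$ |
| CoVO-MPC | $a_r>1$ | $\mathbb R^d$ | $(\nu_1/\nu_i)^{1/2}$ | $a_1^T\prod_i(a_i/a_r)^{T/2}$ |
| leveled | $a_1>a_r>1$ | $\mathbb R^d$ | $\max\{1,\nu_2/\nu_i\}$ for $i\le r$, otherwise $1$ | $(a_1a_2/a_r^2)^T$ |
| leveled | $a_r=1$ | $\mathcal H_{k_b}$ | $\max\{1,\nu_2/\nu_i\}$ | $(a_1a_2)^T$ |

**Proposition 4.** *Fix $c\ge c_0$, $\beta\in[\beta_0,1]$, and $\eta>0$. For each row of Table 1, there is a constant $C$ such that the following holds for all large $T$. For every $y\ge1$, $K\ge T^CK_Ty$, $L\ge0$, and $\|x_0\|\le1$, the bound (3) holds with probability at least $1-(L+1)(2d+1)e^{-y}$.*

The proof is in Appendix A.7. Taking $y=\log(20(L+1)(2d+1))$ gives all upper bounds in Theorem 2, with the first row covering $a_1=a_r$. The sample size is logarithmic in $L$. Hence a further polynomial factor in $K$ keeps the loop stable for exponentially many steps.

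### 5.2 Several updates per time step

Suppose now that the controller repeats the update (2) before applying the input, each time around the latest plan.

**Proposition 5.** *For every plant in Section 3 and every admissible specification, the following controller meets the specification with $K\lesssim1$ samples per update. At each time step it performs $mk_b$ consecutive updates, and the $i$th update uses $\Sigma=f_if_i^\top$ and $\lambda=\nu_i/T^2$, where $(f_i,\nu_i)$ belong to $\mathcal H_{k_b}$.*

The proof is in Appendix A.7. These updates approximate by sampling the minimization that SS-MPPI performs analytically on its stabilizing subspace. They need the eigenvectors $f_i$, but the single update in Theorem 2(a) may use the same information. Thus, whenever $a_1>a_r$, consecutive updates save an exponential factor in the total number of rollouts.

## 6. Examples

Table 2 evaluates Theorem 2. An entry $g$ means that the number of samples is $g^T$ up to a polynomial factor. The entries are asymptotic rates, not simulation results.

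**Table 2.** Growth of the number of samples per step of the horizon.

| Moduli $a_i$ | Best covariance | Isotropic | CoVO-MPC |
|---|---|---|---|
| $3$ | $1$ | $1$ | $3$ |
| $3,\ 3$ | $1$ | $1$ | $3$ |
| $3,\ 1.5$ | $2$ | $2$ | $3\sqrt2$ |
| $3,\ 2,\ 1.5$ | $8/3$ | $8/3$ | $2\sqrt6$ |
| $3,\ 2,\ 2,\ 1.5$ | $8/3$ | $32/9$ | $4\sqrt2$ |

The second and third rows show that making one of two equal poles less unstable turns a polynomial problem into an exponential one. The first and third rows agree qualitatively with the computations of Ito et al. (2026, Appendix B) at $T=10$. Their bound on the normalized effective sample size at the stability threshold is $0.745$ for the pole $3$ and $0.0004$ for the poles $3$ and $1.5$.

Their linearized pendulum on a cart has the moduli $1.0827$, $1$, and $1$, where the last two come from the cart. Theorem 2(a) gives $K^\star\approx1.0827^T$ for regulating the pendulum and the cart together. The exponential factor is about $5$ at their horizon $T=20$ and about $8\times10^6$ at $T=200$.

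## 7. Conclusion

For LQ problems with the shift warm start and one fixed Gaussian update per time step, the conflict between stability and sampling survives every choice of covariance precisely when the poles on or outside the unit circle differ in modulus. When the largest modulus is not repeated, its price is $(a_1a_2/a_r^2)^T$ samples up to a polynomial factor. A fixed number of consecutive updates removes this price.

Two rates remain undetermined: that of $K^\star$ when $a_1=a_2>a_r$, and that of isotropic exploration when there are poles on the unit circle. The polynomial factors are not optimized, and in the lower bounds their degree depends on $L$. The lower bounds do not cover covariances or temperatures adapted online, redesigned warm starts, or feedback inside the rollouts.

## References

- S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart. Importance sampling: Intrinsic dimension and computational cost. *Statistical Science*, 32(3):405–431, 2017.
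- A. Beaudin, Y. Sonmez, H. Krasowski, and M. Arcak. Reducing the sample complexity of sampling-based control via horizon splitting. arXiv:2612.09522, 2026.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28(2):1099–1135, 2018.
- J. Ito, K. Honda, and Y. Wasa. Exploration as feedback in model predictive path integral control. arXiv:2611.19252, 2026.
- C. Lei, D. Nešić, and Y. Pu. Finite sample guarantees of MPPI: Suboptimality, sample complexity and closed-loop guarantees. arXiv:2611.22142, 2026.
- G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization*, 43(2):413–436, 2004.
- C. Pan, Z. Yi, J. Zhang, Z. Manchester, G. Qu, and G. Shi. Hybrid feedback sampling for sample-efficient model predictive control. arXiv:2608.19443, 2026.
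- J. B. Rawlings and K. R. Muske. The stability of constrained receding horizon control. *IEEE Transactions on Automatic Control*, 38(10):1512–1516, 1993.
- G. Williams, P. Drews, B. Goldfain, J. M. Rehg, and E. A. Theodorou. Information-theoretic model predictive control: Theory and applications to autonomous driving. *IEEE Transactions on Robotics*, 34(6):1603–1622, 2018.
- Y. Yan. A hidden path: Stabilising MPPI via warm starts. arXiv:2612.40082, 2026.
- Z. Yi, C. Pan, G. He, G. Qu, and G. Shi. CoVO-MPC: Theoretical analysis of sampling-based MPC and optimal covariance design. In *L4DC*, pages 1122–1135, 2024.
- H.-J. Yoon and H. Kim. Finite-sample closed-loop stability of model predictive path integral control for linear time-invariant systems. arXiv:2607.04006, 2026.
- H.-J. Yoon, C. Tao, H. Kim, N. Hovakimyan, and P. Voulgaris. Sampling complexity of path integral methods for trajectory optimization. In *American Control Conference*, pages 3482–3487, 2022.

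## Appendix A. Proofs

### A.1 Modes and curvature

For each modulus $a$ among the $a_i$, take an eigenvector of $A$ whose eigenvalue has modulus $a$. Let $v_a$ be a real unit vector in the span of its real and imaginary parts. There is $c_1>0$ such that $c_1a^t\le\|A^tv_a\|\le Ca^t$ for all $t\ge0$.

For $a>1$, let $\Pi_a$ be the spectral projection of $A$ for the eigenvalues of modulus $a$. With inverses taken on its range, define

$$G_aU:=\sum_{\tau=0}^{T-1}A^{-\tau-1}\Pi_aBu_\tau,\qquad Y_a(x,U):=\Pi_ax+G_aU=A^{-T}\Pi_ax_T ,$$

where $x_T$ is the predicted terminal state. Let $\Pi$, $G$, and $Y$ be the sums of these maps over the distinct moduli $a>1$. For $a=1$, set $G_1:=I_d$. Finally, define the norm $\|(x,U)\|_*:=(J(x,U)+\|x\|^2)^{1/2}$.

**Lemma 6.** *The following hold, with constants depending only on $(A,B,Q,R)$.*

*(a) The bounds (5) hold. For $a>1$, $Y_a(Ax+BE_0U,SU)=AY_a(x,U)$.*

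*(b) $\|(Ax+BE_0U,SU)\|_*\le C\|(x,U)\|_*$ and $\|(v_a,0)\|_*\lesssim a^T$.*

*(c) On $\mathbb R^d$, and on $\mathcal H_{k_b}$ for $k_b\ge n$, the eigenvalues of $M$ satisfy $\nu_i\approx a_i^{2T}$ for $i\le r$ and $\nu_i\approx1$ for $i>r$.*

*(d) If $a_r>1$, the orthogonal projection $\Pi_M$ onto the top $r$ eigenvectors of $M$ satisfies $\|\Pi_M-G^+G\|\lesssim a_r^{-T}$.*

*Proof.* The Riccati equation has the two forms

$$P=Q+K_{\rm lq}^\top RK_{\rm lq}+A_{\rm cl}^\top PA_{\rm cl},\qquad Q+A^\top PA-P=K_{\rm lq}^\top(R+B^\top PB)K_{\rm lq}. \tag{7}$$

(a) Let $a>1$. If $Px=0$, the first form gives $K_{\rm lq}x=0$ and $PA_{\rm cl}x=0$. By induction $A^\tau x=A_{\rm cl}^\tau x\to0$, so $\Pi_ax=0$. Hence $\|\Pi_ax\|^2\le Cx^\top Px$ for all $x$. For the trajectory from $x=0$, this yields $\|\Pi_ax_T\|\le C\|U\|_M$. Since $\|A^{-T}\Pi_a\|\lesssim a^{-T}$, the second bound in (5) follows. The first bound holds because the blocks of $G_a$ decay geometrically. The identity follows by substitution. For $a=1$, (5) follows from $M\succeq I_T\otimes R$.

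(b) The shift removes the first stage cost and adds $x_T^\top(Q+A^\top PA-P)x_T$. By (7), the added term is at most $Cx_T^\top Px_T\le CJ(x,U)$. Also $\|Ax+BE_0U\|^2\le C(\|x\|^2+J(x,U))$. The second claim follows from $\|A^\tau v_a\|\le Ca^\tau$.

(c) Consider the trajectory from $x=0$. Solving forward gives $\|(I-\Pi)x_\tau\|\lesssim\|U\|$, and solving backward gives $\|\Pi x_\tau\|\le C(\|\Pi x_T\|+\|U\|)$. Together with the lower bounds in the proof of (a), this shows

$$\|U\|_M^2\approx\|U\|^2+\|A^TGU\|^2 .$$

By stabilizability, the first $n$ blocks of $G$ already map onto the range of $\Pi$. On either space, the nonzero singular values of $G$ therefore lie between positive constants. By the Jordan form, $A^T$ on the range of $\Pi$ is a diagonal matrix with entries of moduli $a_i^T$, multiplied on both sides by matrices whose norms and inverse norms are $\lesssim1$. Its singular values are thus $\approx a_i^T$. The Courant–Fischer theorem completes the proof.

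(d) By (5) and (c), $\|G(I-\Pi_M)\|\lesssim a_r^{-T}$. The orthogonal projections $G^+G$ and $\Pi_M$ both have rank $r$, so $\|\Pi_M-G^+G\|=\|G^+G(I-\Pi_M)\|\lesssim a_r^{-T}$. ∎

Choose $C_1\ge1$ such that $\|Y_a(x,U)\|\le C_1(\|x\|+\|U\|)$ for all $T$ and all moduli $a>1$. We set $\eta_0:=c_1/(4C_1)$.

**Lemma 7.** *Suppose that a run from $0$, with updates $\delta_t$, and a run from $v_a$, with updates $\delta_t'$, both satisfy (3) for an admissible specification. Then*

$$\max_{t\le L}\|G_a(\delta_t'-\delta_t)\|\ge1/C .$$

*Proof.* For $a>1$, Lemma 6(a) gives

$$Y_a(x_L',U_L')-Y_a(x_L,U_L)=A^Lv_a+\sum_{t=0}^LA^{L-t}G_a(\delta'_t-\delta_t).$$

The left side has norm at most $2C_1\eta_0a_r^L\le c_1a^L/2$, whereas $\|A^Lv_a\|\ge c_1a^L$. This proves the claim. For $a=1$, apply the same comparison to

$$x_L'-x_L=A^Lv_a+\sum_{t<L}A^{L-1-t}BE_0\sum_{j\le t}S^{t-j}(\delta_j'-\delta_j).\qquad∎$$

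### A.2 Sensitivity of one update

In Appendices A.2–A.5, we fix a design with $\Sigma\ne0$ and $K\le a_1^{(r+2)T}$. Write $M^{1/2}D=\Theta\Lambda$ with $\Theta$ orthogonal, and $\delta^{(k)}=D\varepsilon^k$ with independent $\varepsilon^k\sim\mathcal N(0,I_d)$. Put

$$\zeta^k:=\Lambda\varepsilon^k,\qquad z:=\Theta^\top M^{1/2}(\mu+Fx).$$

By (1), $w_k\propto\exp(-\|z+\zeta^k\|^2/\lambda)$, so the update $\delta$ is a smooth function of $z$. Moreover, $\|z\|\le\|(x,\mu)\|_*$ and $\|D\varepsilon\|_M=\|\Lambda\varepsilon\|$.

Let $\mathcal G$ be the event that $|\varepsilon_i^k|\le T$ for all $i$ and $k$ at the step in question. Since $\log K\le CT$, it holds with high probability, also jointly for $t\le L$. For large $T$ we have $\mathbb E\max_k|\varepsilon_i^k|\le\sqrt{2\log(2K)}\le T$.

Define $q_k(z):=\max_i\min\{|\zeta_i^k|,|z_i+\zeta_i^k|\}$, which is $1$-Lipschitz in $z$. The coordinates $\zeta_i^k$ are independent, and for $s_i>0$ the density of $\zeta_i^k$ is at most $1/(2s_i)$. Hence, for every fixed $z$,

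$$\mathbb P\big(\min_kq_k(z)\le\rho_K\big)\le Kp(\rho_K)=1/T. \tag{8}$$

**Lemma 8.** *There is a function $X(z)\ge1$ of $z$ and the samples, with $\sup_z\mathbb E[X(z)1_{\mathcal G}]\lesssim1$, that has the following properties on $\mathcal G$. The derivative of $\delta$ with respect to $z$ in any direction $\Delta$ satisfies*

$$\|\partial_\Delta\delta\|_M\le X(z)\|\Delta\|.$$

*If $\rho=\sqrt\lambda$ or $\min_kq_k(z)\ge\rho/2$, then also $\|\Phi\,\partial_\Delta\delta\|\le X(z)\,\omega(\Phi)\|\Delta\|/\rho$ for every $\Phi$.*

*Proof.* Differentiating the weights gives

$$\partial_\Delta\delta=-\frac1\lambda\sum_{j\ne k}w_jw_k\,D(\varepsilon^j-\varepsilon^k)\,(\zeta^j-\zeta^k)^\top\Delta .$$

Let $H_l:=\lambda^{-1}\sum_{j\ne k}w_jw_k\|\zeta^j-\zeta^k\|^l$ for $l=1,2$. The definition of the spread gives $\|\Phi D\varepsilon\|\le\omega(\Phi)(\|\varepsilon\|+\|\Lambda\varepsilon\|/\rho)$. On $\mathcal G$, therefore,

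$$\|\partial_\Delta\delta\|_M\le H_2\|\Delta\|,\qquad \|\Phi\,\partial_\Delta\delta\|\le\omega(\Phi)\big(2T\sqrt d\,H_1+H_2/\rho\big)\|\Delta\|. \tag{9}$$

Set $\tilde\zeta_i^k:=z_i+\zeta_i^k$ if $|z_i|\le2Ts_i$, and $\tilde\zeta_i^k:=\zeta_i^k$ otherwise. This leaves the differences between samples unchanged, and $\|\tilde\zeta^k\|\ge q_k(z)$. Define

$$\psi_k:=w_k(1-w_k)/\lambda,\qquad W:=\sum_k\psi_k\|\tilde\zeta^k\|^2 .$$

Then $H_2\le4W$. If $\rho=\sqrt\lambda$, the Cauchy–Schwarz inequality gives $H_1\le(H_2/\lambda)^{1/2}\le(1+W)/\rho$. If $\min_kq_k(z)\ge\rho/2$, then $H_1\le2\sum_k\psi_k\|\tilde\zeta^k\|\le4W/\rho$. By (9), $X:=12T\sqrt d\,(1+W)$ satisfies both derivative bounds.

It remains to bound $\mathbb E[W1_{\mathcal G}]$. Coordinates with $s_i=0$ contribute nothing. For $s_i>0$, put $y:=z_i/s_i$, so that $\partial w_k/\partial\varepsilon_i^k=-2\psi_ks_i^2(y+\varepsilon_i^k)$. Gaussian integration by parts and $\sum_kw_k=1$ give

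$$2\,\mathbb E\sum_k\psi_k(z_i+\zeta_i^k)^2=\mathbb E\sum_kw_k\big(1-\varepsilon_i^k(y+\varepsilon_i^k)\big)\le1+|y|T .$$

If $|y|\le2T$, the right side is at most $1+2T^2$. If $|y|>2T$, then on $\mathcal G$ we have $(\zeta_i^k)^2\le(4T^2/y^2)(z_i+\zeta_i^k)^2$, and $(4T^2/y^2)(1+|y|T)\le1+2T^2$. Summing over $i$ yields $\mathbb E[W1_{\mathcal G}]\le d(1+2T^2)/2$. ∎

### A.3 Two runs with the same samples

**Lemma 9.** *There is a constant $C_2$ with the following property for each modulus $a$. Drive the runs from $0$ and from $v_a$ by the same vectors $\varepsilon^k$ at each time, and call their updates $\delta_t$ and $\delta'_t$. With high probability, for all $t\le L$,*

$$\|\delta'_t-\delta_t\|_M\le T^{C_2}a^T .$$

*If $\rho\ge2T^{C_2}a^T$, then with high probability also $\|\Phi(\delta_t'-\delta_t)\|\le T^{C_2}a^T\omega(\Phi)/\rho$ for all $t\le L$ and all $\Phi$.*

*Proof.* Run the loop from $\theta v_a$ for all $\theta\in[0,1]$ with the same samples. Let $\xi_t(\theta)=(x_t,\mu_t)$, let a dot denote the derivative in $\theta$, and put $X_t:=X(z_t(\theta))$. We have $\|\dot z_t\|\le\|\dot\xi_t\|_*$ and $\|(0,\delta)\|_*=\|\delta\|_M$. On $\mathcal G$, Lemmas 6(b) and 8 therefore give

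$$\|\dot\xi_{t+1}\|_*\le CX_t\|\dot\xi_t\|_*,\qquad \|\dot\xi_0\|_*\lesssim a^T .$$

For fixed $\theta$, the vector $z_t(\theta)$ is independent of the samples at time $t$. Successive conditioning and Fubini's theorem show that

$$\mathcal I:=\sum_{t=0}^L\int_0^1X_t\|\dot\xi_t\|_*\,d\theta$$

has expectation $\lesssim a^T$ on the event that $\mathcal G$ holds at all times $t\le L$. By Markov's inequality, there is $C_2$ such that $\mathcal I\le T^{C_2}a^T$ with high probability. Integrating the first bound of Lemma 8 over $\theta$ proves the first claim.

The second claim follows in the same way once the condition in Lemma 8 holds for every $\theta$. This is immediate if $\rho=\sqrt\lambda$. Otherwise $\rho=\rho_K$, and (8) shows that $\min_kq_k(z_t(0))>\rho$ for all $t\le L$ with high probability. Since $\|z_t(\theta)-z_t(0)\|\le\mathcal I\le\rho/2$, we obtain $\min_kq_k(z_t(\theta))\ge\rho/2$ for every $\theta$. ∎

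### A.4 Noise of one update

**Lemma 10.** *Let $z=0$, let $j\le r$ with $s_j>0$, and put $N_j:=K\prod_{i\le j}(\rho/s_i)$. Then $\|\delta\|^2\gtrsim\omega^2/N_j$ with probability at least $3/16-o(1)$.*

*Proof.* For a standard normal $\varepsilon$ and $h\in(0,1]$, we use $h/3\le\mathbb P(|\varepsilon|\le h)\le h$.

*Step 1: few samples carry the weight.* We claim that, with high probability, some sample has $\max_i|\zeta_i^k|\le T^3\rho$. If $T^2\rho\ge s_1$, this holds on $\mathcal G$. Otherwise, each index with $s_i>T^2\rho$ satisfies

$$\mathbb P(|\zeta_i^k|\le T^3\rho)\ge\frac{T^2\rho}{3s_i}\ge\frac{T^2}6\min\{1,2\rho_K/s_i\},$$

and there is at least one such index. The remaining indices jointly satisfy $|\zeta_i^k|\le T^3\rho$ with probability at least $1/2$. Each sample therefore qualifies with probability at least $T^2p(\rho_K)/12=T/(12K)$, which proves the claim.

Since $\lambda\le\rho^2$, on this event every sample with $\|\zeta^k\|>T^4\rho$ has weight at most $e^{-T^2}$. The total weight of such samples tends to zero. The expected number of the other samples is at most $T^{4j}N_j$. With high probability, there are at most $T^{4j+1}N_j$ of them.

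*Step 2: these samples are spread out.* Let $D_i$ be column $i$ of $D$. Bounding the spectral norm by the Frobenius norm gives an index $i$ with

$$\gamma\|D_i\|\ge\omega/\sqrt d,\qquad \gamma:=\min\{1,\rho/s_i\}.$$

We show that the samples with $|\varepsilon_i^k|\le\gamma/T^2$ have negligible total weight. Let $\varphi(y)$ be the expected weight of sample $1$ when $\|\zeta^1\|^2=y$, averaged over the other samples. This function is nonincreasing, satisfies $\varphi(y+\lambda)\ge\varphi(y)/e$, and has $\mathbb E\varphi(\|\zeta^1\|^2)=1/K$.

Put $V_k:=\sum_{l\ne i}(\zeta_l^k)^2$. Let $\mathcal E_k$ be the sure event if $\rho=\sqrt\lambda$, and the event $\{V_k\ge\rho^2/2\}$ otherwise. In both cases,

$$\mathbb E[\varphi(V_1)1_{\mathcal E_1}]\le e\,\mathbb E\varphi(V_1+\rho^2/T^2). \tag{10}$$

In the first case, (10) follows from $\varphi(y+\lambda)\ge\varphi(y)/e$. In the second case, put $\kappa^2:=1-2/T^2$. On $\mathcal E_1$ we have $\kappa^2V_1+\rho^2/T^2\le V_1$. Multiplying a standard Gaussian vector in $\mathbb R^{d-1}$ by $\kappa$ increases its density by a factor of at most $\kappa^{-d}$, which is at most $e$ for large $T$. These two facts give (10).

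The variable $\varepsilon_i^1$ is independent of $V_1$, and $|\varepsilon_i^1|\le\gamma/T$ implies $|\zeta_i^1|\le\rho/T$. Hence

$$\frac1K\ge\frac{\gamma}{3T}\,\mathbb E\varphi(V_1+\rho^2/T^2).$$

Combining this with (10) gives

$$\mathbb E\sum_kw_k1_{\mathcal E_k}1\{|\varepsilon_i^k|\le\gamma/T^2\}\le K\frac{\gamma}{T^2}\mathbb E[\varphi(V_1)1_{\mathcal E_1}]\le\frac{3e}T .$$

In the second case, (8) shows that all samples have $\|\zeta^k\|>\rho$ with high probability. Every sample with $|\varepsilon_i^k|\le\gamma/T^2$ then satisfies $\mathcal E_k$. Markov's inequality completes this step.

*Step 3: random signs.* With high probability, at least half of the weight lies on at most $T^{4j+1}N_j$ samples with $|\varepsilon_i^k|>\gamma/T^2$. The Cauchy–Schwarz inequality then gives

$$\|D_i\|^2\sum_kw_k^2(\varepsilon_i^k)^2\gtrsim\omega^2/N_j . \tag{11}$$

At $z=0$, the weights depend only on the absolute values $|\varepsilon_l^k|$. Conditional on these values, $D_i^\top\delta/\|D_i\|$ is a linear combination of independent symmetric signs. Its variance is at least the left side of (11), and its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality, its square is at least a quarter of its variance with probability at least $3/16$. ∎

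### A.5 Proof of Proposition 3

For each modulus $a$, both runs of Lemma 9 satisfy (3) with probability at least $0.9$. For large $T$, there is therefore a realization on which $\mathcal G$ and the conclusions of Lemmas 7 and 9 all hold. On this realization, every update has the form $D\varepsilon$ with $\|\varepsilon\|\le T\sqrt d$, because it is a convex combination of samples. Every update also has norm at most $2(c+\eta)$, because $\delta_t=U_t-SU_{t-1}$ with $U_{-1}:=0$.

(a) Take $a=a_1$. By Lemma 7, one of the updates, say $D\varepsilon^\circ$, satisfies $\|G_{a_1}D\varepsilon^\circ\|\ge1/C$. By (5),

$$\|\Lambda\varepsilon^\circ\|\gtrsim a_1^T,\qquad\|\varepsilon^\circ\|\lesssim1,\qquad\|D\varepsilon^\circ\|\le C. \tag{12}$$

Thus $s_1\gtrsim a_1^T$.

Now let $b>1$. We may assume $s_2\le b^T$. Put $g:=G_bD_1$. For every $\varepsilon$ with $\|\varepsilon\|\lesssim1$, (5) gives

$$\|G_bD\varepsilon-\varepsilon_1g\|\lesssim s_2b^{-T}. \tag{13}$$

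Since $b<a_1$, (12) implies $s_1|\varepsilon_1^\circ|\gtrsim a_1^T$. By (12) and (13), $|\varepsilon_1^\circ|\,\|g\|\lesssim1$. Hence $\|g\|\lesssim s_1a_1^{-T}$.

Next take the realization for $a=b$. At the time supplied by Lemma 7, write $\delta_t'-\delta_t=D\varepsilon$ with $\|\varepsilon\|\lesssim1$. Lemma 9 gives $s_1|\varepsilon_1|\le\|D\varepsilon\|_M\lesssim b^T$. Lemma 7 and (13) then yield

$$1\lesssim|\varepsilon_1|\,\|g\|+s_2b^{-T}\lesssim(b/a_1)^T+s_2b^{-T}.$$

The first term is exponentially small, so $s_2\gtrsim b^T$.

(b) Take $a=a_r$. If $\rho<2T^{C_2}a_r^T$, the claim holds. Otherwise, Lemmas 7 and 9 with $\Phi=G_{a_r}$ give $1\lesssim a_r^T\omega(G_{a_r})/\rho$.

(c) By (4), $1/T=Kp(\rho_K)\le2^jN_j$, so $1\lesssim N_j$. For $x_0=0$ we have $z=0$ and $U_0=\delta_0$, and (3) requires $\|\delta_0\|\le\eta$ with probability at least $0.95$. Since $3/16>0.05$, Lemma 10 gives $\omega^2\lesssim N_j$. ∎

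### A.6 Accuracy of one update

Let $\mathcal H$ be any subspace of $\mathbb R^d$, and let $(f_i,\nu_i)$ be orthonormal eigenpairs of $M$ restricted to $\mathcal H$. Let $\Sigma=\sum_i\sigma_i^2f_if_i^\top$ with $1\le\sigma_i\le\bar\sigma$, and let $\delta^{\mathcal H}$ minimize $J(x,\mu+\delta)$ over $\delta\in\mathcal H$. Define

$$\chi_i:=\frac{2\sigma_i^2\nu_i}\lambda,\qquad \bar\delta:=\sum_i\frac{\chi_i}{1+\chi_i}f_if_i^\top\delta^{\mathcal H},\qquad K_0:=\bar\sigma^2\prod_i(1+\chi_i)^{1/2}.$$

**Lemma 11.** *If $\|\delta^{\mathcal H}\|\le c_2$ and $K\ge16e^{c_2^2/2}dT^4K_0y$, then $\|\delta-\bar\delta\|\le T^{-2}$ with probability at least $1-(2d+1)e^{-y}$.*

*Proof.* The weights are proportional to $\tilde w_k:=\exp(-\|\delta^{(k)}-\delta^{\mathcal H}\|_M^2/\lambda)\le1$. Gaussian integration gives

$$Z:=\mathbb E\tilde w_k=\prod_i(1+\chi_i)^{-1/2}\exp\Big(-\frac{\chi_i(f_i^\top\delta^{\mathcal H})^2}{2(1+\chi_i)\sigma_i^2}\Big)\ge\frac{e^{-c_2^2/2}\bar\sigma^2}{K_0}.$$

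Tilting the sampling law by $\tilde w_k/Z$ gives a Gaussian law with mean $\bar\delta$ and variances at most $\bar\sigma^2$. Thus $\tilde w_kf_i^\top(\delta^{(k)}-\bar\delta)$ is centered. Since $\tilde w_k^l\le\tilde w_k$, its $l$th absolute moment is at most $(l!/2)Z\bar\sigma^l$ for $l\ge2$. Bernstein's inequality (Boucheron et al., 2013, Section 2.8) gives

$$\mathbb P\Big(\Big|\sum_k\tilde w_kf_i^\top(\delta^{(k)}-\bar\delta)\Big|>h\Big)\le2\exp\Big(-\frac{h^2}{2(KZ\bar\sigma^2+\bar\sigma h)}\Big).$$

For $h=KZ/(2T^2\sqrt d)$, the right side is at most $2e^{-y}$. The Chernoff bound gives $\mathbb P(\sum_k\tilde w_k<KZ/2)\le e^{-KZ/8}\le e^{-y}$. A union bound over these events proves the lemma. ∎

### A.7 Proofs of Propositions 4 and 5

We first give two deterministic estimates. In both, $\bar e_t:=\max_{j\le t}\|e_j\|$.

**Cancelling the unstable modes.** Let $a_r>1$, and write the updates as

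$$\delta_t=-G^+Y(x_t,\mu_t)+e_t . \tag{14}$$

Since $GG^+$ is the identity on the range of $\Pi$, we have $Y(x_t,U_t)=Ge_t$. Lemma 6(a) then gives

$$\delta_0=-G^+\Pi x_0+e_0,\qquad \delta_t=-G^+AGe_{t-1}+e_t\quad(t\ge1).$$

The blocks of $G^+=G^\top(GG^\top)^+$ decay geometrically, uniformly in $T\ge n$. Hence $\|S^tG^+\|\le C\beta_1^t$ for some $\beta_1<1$. Since $S^T=0$, the sum $U_t=\sum_{j\le t}S^{t-j}\delta_j$ has at most $T$ nonzero terms, and

$$\|U_t\|\le C\beta_1^t\|x_0\|+CT\bar e_t .$$

Finally, $\Pi x_t=Ge_t-GU_t$, while $(I-\Pi)x_t$ is the state of an exponentially stable system driven by $u_t$. Therefore

$$\|x_t\|+\|U_t\|\le c_0\beta_0^t\|x_0\|+CT\bar e_t \tag{15}$$

for some $c_0\ge1$ and $\beta_0<1$ that depend only on the problem.

**Minimizing over the first blocks.** For any plant, let $U^{\rm b}(x)$ minimize $J(x,\cdot)$ over $\mathcal H_{k_b}$. This map is linear. Consider the following plan in $\mathcal H_{k_b}$. It follows the regulator for $k_b-n$ steps, steers the modes of modulus at least one to zero in $n$ steps, and applies zero afterwards. Its cost is at most $x^\top Px+C\|A_{\rm cl}^{k_b-n}x\|^2$, with $C$ independent of $k_b$ and of $T\ge k_b$. By (1),

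$$\|U^{\rm b}(x)+Fx\|\le C\|A_{\rm cl}^{k_b-n}\|\,\|x\| .$$

Fix a norm in which $A_{\rm cl}$ is a strict contraction. Choose $k_b\ge n$ so large that $x\mapsto Ax+BE_0U^{\rm b}(x)$ is also a strict contraction in this norm, uniformly in $T\ge k_b$. After enlarging $c_0$ and $\beta_0<1$ if necessary, (15) then also holds for every run with

$$U_t=U^{\rm b}(x_t)+e_t . \tag{16}$$

This fixes $k_b$, $c_0$, and $\beta_0$.

**Proof of Proposition 4.** Consider the first three rows of Table 1. By (6) and Lemma 6(c), $\chi_i\ge2T^2$ for $i\le r$, and $\chi_i$ is exponentially small, uniformly in $i>r$. Hence $\prod_{i>r}(1+\chi_i)\le2$ for large $T$. The three rows give, respectively,

$$K_0\approx\prod_{i\le r}\Big(\frac{\nu_i}{\nu_r}\Big)^{1/2},\qquad K_0\approx\nu_1^{1/2}\prod_{i\le r}\Big(\frac{\nu_i}{\nu_r}\Big)^{1/4},\qquad K_0\approx\frac{\nu_2}{\nu_r}\Big(\frac{\nu_1}{\nu_2}\Big)^{1/2}.$$

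In each case $K_0\approx K_T$.

Here $\delta^{\mathcal H}=-(\mu+Fx)$, and the matrix $\sum_i\chi_i(1+\chi_i)^{-1}f_if_i^\top$ is within $T^{-2}$ of $\Pi_M$. By Lemma 6(d), $\Pi_M$ is exponentially close to $G^+G$. Moreover,

$$G(\mu+Fx)=Y(x,\mu)-Y(x,-Fx)=Y(x,\mu)-A^{-T}\Pi A_{\rm cl}^Tx ,$$

and the last term is exponentially small relative to $\|x\|$. When the conclusion of Lemma 11 holds, the error in (14) therefore satisfies

$$\|e_t\|\le CT^{-2}(1+\|x_t\|+\|\mu_t\|). \tag{17}$$

In the last row, all $\chi_i\ge2T^2$, and $\mathcal H_{k_b}$ has fixed dimension. Hence $K_0\approx\nu_2(\nu_1/\nu_2)^{1/2}\approx K_T$. The subspace $\mathcal H_{k_b}$ is invariant under $S$, so it contains every $\mu_t$, and $\delta^{\mathcal H}=U^{\rm b}(x_t)-\mu_t$. When the conclusion of Lemma 11 holds, the error in (16) again satisfies (17).

We finish by induction on $t$. If $\|x_j\|+\|U_j\|\le c_0+1$ for all $j<t$, then $\|x_t\|$, $\|\mu_t\|$, and $\|\delta^{\mathcal H}\|$ are bounded by a constant $c_2$ independent of $t$ and $T$. Lemma 11 applies conditionally on the past and fails with probability at most $(2d+1)e^{-y}$. If it has not failed up to time $t$, then (15) and (17) give

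$$\|x_t\|+\|U_t\|\le c_0\beta_0^t\|x_0\|+C/T .$$

For large $T$, $C/T\le\min\{\eta,1\}$. This proves (3) at time $t$ and continues the induction. A union bound over $t\le L$ completes the proof. ∎

**Proof of Proposition 5.** All plans lie in $\mathcal H_{k_b}$. On this subspace,

$$J(x,U)=\sum_i\nu_i\big(f_i^\top(U-U^{\rm b}(x))\big)^2+J(x,U^{\rm b}(x)).$$

Apply Lemma 11 to the $i$th update with $\mathcal H=\operatorname{span}f_i$. Here $\chi_i=2T^2$ and $K_0\lesssim1$. The update multiplies the coordinate $f_i^\top(U-U^{\rm b}(x))$ by $1/(1+2T^2)$, adds an error of at most $T^{-2}$, and leaves the other coordinates unchanged. After all $mk_b$ updates, (16) holds with (17). The preceding induction applies, with a union bound over $mk_b(L+1)$ updates and $y=\log(20mk_b(L+1)(2d+1))$. ∎
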